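# A SHORT PROOF OF NODE PRIVACY FOR STABLE CONTRIBUTION BOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When training examples are shared among users, capping each user's contributions can make the selected data sensitive to the removal of one user. A recent theorem gives a selector that keeps a constant fraction of the optimum and turns any example-private learner into a node-private one, with a privacy factor growing as the square root of the dataset size. We prove this theorem from one optimality condition and one count of subsets of a random set. The argument dispenses with random priorities, the Chernoff and Bernstein inequalities, and separate analyses for small and large caps. It matches or improves every constant in the theorem. For cap $k$ and at most $r$ users per example, it also raises the general retention guarantee from order $1/r$ to order $r^{-1/k}$.

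## 1 INTRODUCTION

A message or a coauthored document belongs to several people at once. To learn privately from such data, Ganesh et al. (2025) select a subset in which nobody appears more than $k$ times and pass it to a differentially private learner. If participation itself is private, the cap is not enough, because one person's departure may change which of the other examples are selected.

Anonymous (2027), henceforth *the source paper*, controls these changes by regularizing the selection problem and rounding its solution. We take its main theorem to be the resulting guarantee, namely its Corollary 10 (privacy) together with its Lemma 15 (retention). On at most $N$ examples and at constant regularization, the privacy factor is $\tilde O(r\sqrt{Nk})$. The selector retains an $\Omega(1/r)$ fraction of the optimum, and an $\Omega(1)$ fraction when $k\ge 6\ln(2r)$.

**Our contributions.** We keep the plan of regularizing, sampling and truncating, and shorten its analysis.

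1. **One inequality for the weights.** First-order optimality bounds both the mass and the movement of the fractional solution. At the same mass guarantee, the movement bound is half the original one (Section 3).

2. **One count for the rounding.** This gain, with a lower sampling rate, leaves enough room to analyze the rounding by counting subsets. One count replaces three probabilistic arguments, and a fixed order replaces the random priorities (Section 4).

3. **The full theorem.** We obtain the guarantee for all parameter values. Two short supplements, which the main proof does not use, recover it for the source paper's unmodified algorithm and give pure node privacy (Section 5).

| Step | Source paper | This paper |
|---|---|---|
| Fractional mass | Comparison of objective values | Inequality (5) |
| Fractional stability | Objective gap and strong concavity | Inequality (5) |
| Retention, any cap | Random priorities, Markov's inequality, integration over the priority | Lemma 2 |
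| Retention, large cap | Separate conditional Chernoff argument | Special case of the previous row |
| Sampling disagreements | Bernstein's inequality | Lemma 2 |
| Truncation and group privacy | Direct arguments | The same arguments |

The source paper's lower bounds, its characterization for deterministic selectors and its structural results are separate theorems, which we do not revisit.

## 2 PRELIMINARIES

**Notation.** An attribution structure is a finite multihypergraph $H=(V,E)$ whose vertices are users and whose edges are examples. Each example has an identity and a content, and identities carry a fixed total order. The bounds $|E|\le N$ and $|e|\le r$ are public, with $r\ge1$. We write $E_v$ for the set of examples containing $v$, and $z(A)=\sum_{e\in A}z_e$.

**Definition 1 (Adjacency).** Two multisets of contents are *example-adjacent* if one insertion or deletion turns one into the other. Two attributed datasets are *node-adjacent* if one results from the other by deleting a user $v$ and all of $E_v$, with everything else unchanged.

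**Definition 2 (Differential privacy; Dwork et al., 2006).** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP for an adjacency relation if $\Pr[\mathcal A(Z)\in F]\le \mathrm e^{\varepsilon}\Pr[\mathcal A(Z')\in F]+\delta$ for all adjacent $Z,Z'$ and all events $F$. The two relations above define *example-DP* and *node-DP*.

Iterating the definition gives group privacy. If $\mathcal A$ is $(\varepsilon_0,\delta_0)$-example-DP and $Z,Z'$ differ by at most $t$ insertions and deletions, then
$$\Pr[\mathcal A(Z)\in F]\le \mathrm e^{t\varepsilon_0}\Pr[\mathcal A(Z')\in F]+\gamma_t,\qquad \gamma_t:=\delta_0\sum_{i=0}^{t-1}\mathrm e^{i\varepsilon_0}.\tag{1}$$

**Contribution bounding.** Fix an integer cap $k\ge1$. A set $S\subseteq E$ is *feasible* if $|S\cap E_v|\le k$ for all $v$. The fractional relaxation is
$$\mathcal P(H)=\{z\in[0,1]^E: z(E_v)\le k\text{ for all }v\},\qquad \mathrm{OPT}_{\rm LP}=\max_{z\in\mathcal P(H)}z(E).$$
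When $H'$ is obtained by deleting $v$, we identify $\mathcal P(H')$ with the vectors in $\mathcal P(H)$ that vanish on $E_v$.

**The pipeline.** A selector sees only $H$ and returns a feasible set $S$. A learner, defined on all finite multisets and using independent randomness, receives the contents of $S$. Nothing but the learner's output is published. The *recourse* between two selections $S,S'$ is $|S\triangle S'|$.

**The original guarantee.** For $\lambda>0$, let $\phi(\lambda)=1-\lambda/2$ if $\lambda\le1$, and $\phi(\lambda)=1/(2\lambda)$ otherwise. The source paper gives a selector with
$$\mathbb E|S|\ge\frac{\phi(\lambda)}{4r}\mathrm{OPT}_{\rm LP},\qquad\text{and}\qquad \mathbb E|S|\ge\frac{\phi(\lambda)}{4}\mathrm{OPT}_{\rm LP}\ \text{ if }k\ge6\ln(2r).\tag{2}$$
For every $\eta\in(0,1)$ and every $(\varepsilon_0,\delta_0)$-example-DP learner, its pipeline is $(t_N\varepsilon_0,\ \eta+\gamma_{t_N})$-node-DP, where
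$$t_N=\Big\lceil(1+r)\Big(M+\sqrt{2ML}+\tfrac23L\Big)\Big\rceil,\qquad M=\frac k2+\sqrt{\frac{Nk}{2\lambda}},\qquad L=\ln\frac1\eta.\tag{3}$$

**Related work.** The source paper contains the only earlier proof of (2)–(3) that we know. From it we take the design of the selector, the comparison by restriction and zero-extension, the shared-uniform coupling, Lemma 3 and the passage from recourse to privacy. We reprove everything we use.

Regularized linear programs were used for stability by Varma & Yoshida (2019), Kumabe & Yoshida (2023) and Liu et al. (2024). Adding two optimality conditions is the textbook proof that Euclidean projection is nonexpansive. For graphs, truncation in a fixed order appears in Blocki et al. (2013).

Our retention proof is an instance of the alteration method (Alon & Spencer, 2016, Chapter 3). Bounding tails by counting subsets is also classical (see Schmidt et al., 1995). Without a stability requirement, the approximation ratio $O(r^{1/k})$ is known for packing programs (Srinivasan, 1999; Bansal et al., 2012). Our observation is that these elementary tools suffice for the whole theorem, constants included.

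Aden-Ali et al. (2026) give a node-stable projection for simple graphs based on private degree counters. It allows degrees to exceed the target by a slack that depends on the privacy parameters, and they leave hypergraphs open. Their result does not cover the exact caps and general $r$ considered here.

## 3 ONE OPTIMALITY CONDITION CONTROLS THE WEIGHTS

For $\lambda>0$, define
$$y(H)=\arg\max_{z\in\mathcal P(H)}\ \big\{z(E)-\lambda\|z\|_2^2\big\}.\tag{4}$$
This is the source paper's program with the penalty doubled. The maximizer $y=y(H)$ exists and is unique, since the objective is strictly concave and $\mathcal P(H)$ is compact and convex. The derivative at $y$ toward any feasible point is nonpositive, so
$$z(E)-y(E)\le2\lambda\langle y,\,z-y\rangle\qquad\text{for all }z\in\mathcal P(H).\tag{5}$$

**Theorem 1 (Mass and movement).** *If $H'$ is obtained from $H$ by deleting a user, then*
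$$\|y(H)\|_1\ge\phi(\lambda)\,\mathrm{OPT}_{\rm LP},\qquad \|y(H)-y(H')\|_1\le\sqrt{\frac{Nk}{2\lambda}}.$$

For the mass, we test (5) on a scaled LP optimum. For the movement, we test each optimizer against the other and add. The linear terms cancel except for the deleted user's weight, which is at most $k$ (Appendix A.1).

## 4 ONE COUNT CONTROLS THE ROUNDING

**Algorithm 1 (Sample and truncate).** The input is $y\in\mathcal P(H)$. Put $p=1/(3r^{1/k})$.

1. Draw independent uniform $U_e\in[0,1]$ and set $R=\{e:U_e<p\,y_e\}$.
2. Each user $v$ lists $R\cap E_v$ in the fixed order and rejects every entry after the $k$th.
3. Return the set $S=T(R)$ of examples in $R$ that nobody rejects.

The output is always feasible. The map $T$ depends only on the identities and users of the examples in $R$, so it is the same map on neighboring inputs.

**Lemma 2 (Counting subsets).** *Suppose a random set includes the elements of a finite ground set independently and has expected size $\mu$. Then its expected number of $s$-element subsets is at most $\mu^s/s!$.*

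**Lemma 3 (Truncation).** *For all $R,R'\subseteq E$, we have $|T(R)\triangle T(R')|\le(1+r)|R\triangle R'|$.*

**Theorem 4 (Rounding).** *Let $S$ be the output of Algorithm 1 on $y\in\mathcal P(H)$.*

*(i) We have $\mathbb E|S|\ge y(E)/(4r^{1/k})$. If $k\ge6\ln(2r)$, then $\mathbb E|S|\ge y(E)/4$.*

*(ii) Let $S'$ be the output on $y'\in\mathcal P(H)$ with the same uniforms, and let $m\ge r^{-1/k}\|y-y'\|_1$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$|S\triangle S'|\le(1+r)\big\lfloor m+\tfrac23\ln(1/\eta)\big\rfloor.$$

A rejection is witnessed by $k+1$ sampled examples with a common user. Large recourse is witnessed by many examples on which the two samples disagree. Lemma 2 counts both kinds of witness (Appendix A.2).

## 5 FROM RECOURSE TO NODE PRIVACY

### 5.1 The main theorem

**Theorem 5 (Node-private contribution bounding).** *Fix $N,r,k$ and $\lambda>0$, and select $S$ by running Algorithm 1 on $y(H)$. Then $S$ is feasible,*
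$$\mathbb E|S|\ge\frac{\phi(\lambda)}{4r^{1/k}}\mathrm{OPT}_{\rm LP},\qquad\text{and}\qquad\mathbb E|S|\ge\frac{\phi(\lambda)}4\mathrm{OPT}_{\rm LP}\ \text{ if }k\ge6\ln(2r).$$
*For every $\eta\in(0,1)$ and every $(\varepsilon_0,\delta_0)$-example-DP learner, the pipeline is $(t\varepsilon_0,\ \eta+\gamma_t)$-node-DP, where*
$$t=(1+r)\big\lfloor m+\tfrac23\ln(1/\eta)\big\rfloor,\qquad m=r^{-1/k}\sqrt{\frac{Nk}{2\lambda}}.\tag{6}$$

The proof is in Appendix A.3. Since $r^{1/k}\le r$, the retention bounds imply (2). Since $m\le M$, we have $t\le t_N$. Theorem 5 therefore gives the original guarantee at every value of the parameters.

### 5.2 Two supplements

The source paper's algorithm uses the penalty $\frac\lambda2\|z\|_2^2$, samples at half the resulting weights, and truncates in the order of independent uniform priorities. Our analysis covers it as well.

**Corollary 6 (The original selector).** *That algorithm satisfies (2), and its pipeline is $(t_N\varepsilon_0,\ \eta+\gamma_{t_N})$-node-DP.*

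Its early-priority examples form a sample at our rate, which gives retention. To match the numerical value $t_N$ at its higher sampling rate, we use an exponential moment (Appendix B.1).

When $\varepsilon_0$ is small, the failure probability $\eta$ can be removed.

**Proposition 7 (No failure probability).** *Suppose $0<(1+r)\varepsilon_0\le3/2$, and let $t_*=\lceil(1+r)m\rceil$. The pipeline of Theorem 5 is $(t_*\varepsilon_0,\ \gamma_{t_*})$-node-DP. In particular, it is purely node-private when $\delta_0=0$.*

The proof applies the calculation behind privacy amplification by subsampling (see Balle et al., 2018) to one sampling probability at a time (Appendix B.2).

## 6 CONCLUSION

The square-root privacy factor comes from first-order optimality and Cauchy–Schwarz. At a suitable sampling rate, the bound $\mu^s/s!$ controls both the examples lost in rounding and the examples changed by a deletion. These are worst-case guarantees, and we do not claim that our selector retains more than the original one on any particular dataset.

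## GUIDE TO THE APPENDIX

Appendix A is the complete proof of the main theorem. Appendix B proves the two supplements.

## A PROOF OF THE MAIN THEOREM

### A.1 The weights

*Proof of Theorem 1.* Write $y=y(H)$ and $y'=y(H')$.

**Mass.** Let $x$ be an LP optimum, $a=\min\{1,1/\lambda\}$ and $z=ax\in\mathcal P(H)$. Completing the square gives $\langle y,z-y\rangle\le\|z\|_2^2/4\le a^2\,\mathrm{OPT}_{\rm LP}/4$. By (5),
$$y(E)\ge(a-\lambda a^2/2)\,\mathrm{OPT}_{\rm LP}=\phi(\lambda)\,\mathrm{OPT}_{\rm LP}.$$

**Movement.** Let $v$ be the deleted user, and let $d$ equal $y$ on $E_v$ and zero elsewhere. Then $y'\in\mathcal P(H)$, $y-d\in\mathcal P(H')$ and $\langle y',d\rangle=0$. Applying (5) on $H$ and on $H'$ gives
$$y'(E)-y(E)\le2\lambda\langle y,y'-y\rangle,\qquad y(E)-d(E)-y'(E)\le2\lambda\langle y',y-y'\rangle.$$
Adding these yields $2\lambda\|y-y'\|_2^2\le d(E)\le k$. Cauchy–Schwarz over at most $N$ coordinates finishes the proof. ∎

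### A.2 The rounding

*Proof of Lemma 2.* With inclusion probabilities $q_i$, the expectation is $\sum_{|I|=s}\prod_{i\in I}q_i$. Each of these products occurs $s!$ times in the expansion of $(\sum_iq_i)^s=\mu^s$, whose other terms are nonnegative. ∎

*Proof of Lemma 3.* Insert one example $e$ into $R$. No existing rejection is undone. Each of the at most $r$ users of $e$ newly rejects at most one other example, the one previously in position $k$. Counting $e$ itself, $T(R)$ changes in at most $1+r$ examples. Now pass from $R$ to $R'$ by single insertions and deletions. ∎

*Proof of Theorem 4.* **(i)** An example rejected by $v$, together with the first $k$ entries of $v$'s list, forms a $(k+1)$-subset of $R\cap E_v$. Different examples rejected by $v$ give different subsets, so
$$|R|-|S|\le\sum_v\binom{|R\cap E_v|}{k+1}.\tag{7}$$
Use Lemma 2, then $y(E_v)\le k$ and $\sum_vy(E_v)\le r\,y(E)$:
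$$\mathbb E|R|-\mathbb E|S|\le\sum_v\frac{(p\,y(E_v))^{k+1}}{(k+1)!}\le\frac{r(pk)^k}{(k+1)!}\,p\,y(E)\le\frac{p\,y(E)}{3(k+1)}.$$
The last step holds because $rp^k=3^{-k}$ and $k^k/k!=\prod_{j=1}^{k-1}(1+1/j)^j\le3^{k-1}$. Since $\mathbb E|R|=p\,y(E)$,
$$\mathbb E|S|\ge\Big(1-\frac1{3(k+1)}\Big)\frac{y(E)}{3r^{1/k}}\ge\frac{y(E)}{4r^{1/k}}.$$
If $k\ge6\ln(2r)$, then $k\ge5$ and $r^{-1/k}\ge1-(\ln r)/k\ge5/6$. The middle expression is then at least $\frac{17}{18}\cdot\frac5{18}\,y(E)\ge y(E)/4$.

**(ii)** The set $R\triangle R'$ includes each $e$ independently with probability $p|y_e-y'_e|$, so its expected size is at most $m/3$. Let $s=\lfloor m+\frac23\ln(1/\eta)\rfloor+1$. A set of size at least $s$ has an $s$-element subset, so Lemma 2 gives
$$\Pr\big[|R\triangle R'|\ge s\big]\le\frac{(m/3)^s}{s!}=\Big(\frac29\Big)^s\frac{(3m/2)^s}{s!}\le\mathrm e^{-3s/2}\,\mathrm e^{3m/2}\le\eta.$$
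Here we used $\mathrm e^{3/2}<9/2$ and $u^s/s!\le\mathrm e^u$ for $u\ge0$. Outside this event, Lemma 3 gives $|S\triangle S'|\le(1+r)(s-1)$. ∎

### A.3 Privacy

*Proof of Theorem 5.* Retention follows from Theorem 1 and Theorem 4(i).

Run the selector on two node-adjacent datasets with the same uniforms $U$. By Theorem 1 and Theorem 4(ii), the event $B=\{|S\triangle S'|>t\}$ has probability at most $\eta$. Fix an output event $F$, and let $q(U)$ and $q'(U)$ be its conditional probabilities in the two pipelines, taken in either order. Shared examples have the same contents, so (1) applies outside $B$. On $B$ we use $q(U)\le1$. Hence
$$q(U)\le\mathrm e^{t\varepsilon_0}q'(U)+\gamma_t+\mathbf 1_B.$$
Taking expectations over $U$ proves the claim. ∎

## B PROOFS OF THE SUPPLEMENTS

### B.1 The original selector

*Proof of Corollary 6.* The original weights solve (4) with $\lambda/2$ in place of $\lambda$. Since $\phi$ is nonincreasing, Theorem 1 gives $y(E)\ge\phi(\lambda)\mathrm{OPT}_{\rm LP}$ and $\|y-y'\|_1\le\sqrt{Nk/\lambda}$.

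**Retention.** Let $R^\circ$ be the half-weight sample, and let $R$ consist of its members whose priority in $[0,1]$ is below $2p$. Then $R$ includes each $e$ independently with probability $p\,y_e$. Its members precede all other members of $R^\circ$, so truncation in priority order satisfies $T(R)\subseteq T(R^\circ)$. Inequality (7) holds for every order, even one that depends on $R$. The proof of Theorem 4(i) therefore bounds $\mathbb E|T(R)|$ and gives (2).

**Privacy.** Share the uniforms and priorities between the two runs. The number $D$ of sampling disagreements is a sum of independent indicators with mean $\mu\le\frac12\sqrt{Nk/\lambda}\le M/\sqrt2$. For $\theta>0$, Lemma 2 gives
$$\mathbb E\,\mathrm e^{\theta D}=\sum_{s\ge0}(\mathrm e^\theta-1)^s\,\mathbb E\binom Ds\le\exp\big((\mathrm e^\theta-1)\mu\big).$$
By Markov's inequality, $D\le((\mathrm e^\theta-1)\mu+L)/\theta$ with probability at least $1-\eta$.

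- If $L\le M$, take $\theta=1/2$. The threshold is at most $M+2L$.
- If $L>M$, take $\theta=3/2$. The threshold is at most $2M+\frac23L$.

In both cases it is at most $M+\sqrt{2ML}+\frac23L$. Lemma 3, applied to the shared priority order, then bounds the recourse by $t_N$. The argument of Appendix A.3 completes the proof. ∎

### B.2 Removing the failure probability

*Proof of Proposition 7.* Fix node-adjacent datasets, the larger with example set $E$, and fix an output event $F$. Put $a=(1+r)\varepsilon_0$ and $c=\delta_0/(\mathrm e^{\varepsilon_0}-1)$. For $R\subseteq E$, define
$$g(R)=c+\Pr[\mathcal A(\text{contents of }T(R))\in F].$$
The example-DP inequality $q\le\mathrm e^{\varepsilon_0}q'+\delta_0$ is equivalent to $q+c\le\mathrm e^{\varepsilon_0}(q'+c)$. By Lemma 3, it follows that $g(R)\le\mathrm e^ag(R')$ whenever $|R\triangle R'|=1$.

Let $G(w)=\mathbb E\,g(R)$, where $R$ includes each $e$ independently with probability $w_e$. As a function of one coordinate, $G(w)=(1-w_e)G_0+w_eG_1$, where
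$$|G_1-G_0|\le(\mathrm e^a-1)\min\{G_0,G_1\}\le3a\,G(w)$$
because $a\le3/2$. Changing $w_e$ by $h$ therefore multiplies $G$ by at most $1+3a|h|\le\mathrm e^{3a|h|}$. Let $y,y'$ be the weights of the two datasets, in either order. Changing one coordinate at a time and using Theorem 1,
$$G(py)\le\mathrm e^{3ap\|y-y'\|_1}G(py')\le\mathrm e^{am}G(py')\le\mathrm e^{t_*\varepsilon_0}G(py').$$
The two pipelines assign $F$ the probabilities $G(py)-c$ and $G(py')-c$. The additive privacy term is thus $c(\mathrm e^{t_*\varepsilon_0}-1)=\gamma_{t_*}$. ∎
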